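# Characterising the O-information via regroupings: a uniqueness theorem and a reversible conversion into copies and xors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives an axiomatic and an operational foundation to the O-information $\Omega$ of systems of finite-valued variables. First, up to a non-negative factor, $\Omega$ is the only real function that ignores local noise, vanishes on pairs, obeys a grouping rule, is non-negative on three-variable Markov chains, and is non-positive on triples with two independent variables. No continuity, additivity or expression in terms of entropies is assumed. Second, $\Omega$ is a conversion rate. Allow independent parts to be added or removed, and two parts to be merged or split whenever they form, with the rest of the system, a triple of both of the above kinds. Then $N$ independent samples of any system can be reversibly turned into $N|\Omega|+O(1)$ three-bit copies (if $\Omega>0$) or three-bit xors (if $\Omega<0$), using $O(\sqrt N)$ bits of corrections. With a bounded number of parts, no other rate can be reached with $o(N)$ bits of corrections, and the order $\sqrt N$ is optimal unless the pointwise O-information is constant.

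## I. Introduction

The parts of a complex system can depend on each other in two contrasting ways. They can repeat the same information, which is called *redundancy*, or they can obey relations that only become visible when several parts are observed together, which is called *synergy*. Turning this distinction into a number has been difficult. The interaction information [1] does so for three variables, but its sign loses this meaning for larger groups. The partial information decomposition [2] is more detailed, but admits many inequivalent definitions.

Rosas, Mediano, Gastpar and Jensen [3] proposed to measure the balance between redundancy and synergy by the *O-information* $\Omega$. This is the difference between the total correlation [4] and the dual total correlation [5], first considered in Ref. [6]. They showed that it is a sum of interaction informations along any path in the lattice of partitions, and that copies and xors are its extremes. It is now used in neuroscience and in statistical physics [7, 8].

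These properties do not say whether a different quantity, which classifies some systems in the opposite way, would serve equally well. The closest answer so far is that of Ref. [9], which singles out $\Omega$ within a class of linear combinations of Shannon entropies. Other recent work treats it as one member of a family of admissible balance measures [10]. It is also unclear what the value of $\Omega$ counts for a system that is far from the extremes.

For the entropy, Shannon answered the corresponding questions with a uniqueness theorem and a coding theorem [11]. This paper proves theorems of both kinds for the O-information of finite-valued variables. Both start from the view that conditional independence leaves no room for synergy, while independence leaves no room for redundancy.

Theorem 1 shows that these two sign conventions, together with a grouping rule and insensitivity to local noise, determine $\Omega$ up to a non-negative factor. The axioms mention neither entropy nor continuity. Theorem 2 concerns the regroupings of parts that, by the same conventions, involve neither redundancy nor synergy. It implies that these regroupings, with independent auxiliary variables and a vanishing rate of corrections, reduce many samples of any system to copies alone or to xors alone. The sign of $\Omega$ says which, and $|\Omega|$ says how many per sample.

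Section II fixes the basic notions, and Sections III and IV present the two theorems. Section V compares them with earlier characterisations, Section VI treats linear codes as a case study, and Section VII concludes. The longer proofs are in the appendices.

## II. Fundamentals

This section recalls the O-information and introduces the two kinds of triples on which the paper is built.

### A. Systems and their O-information

A *system* is a list $\boldsymbol X=(X_1,\dots,X_n)$ of $n\ge0$ jointly distributed random variables, called *parts*, each with finitely many values. Parts may overlap, coincide or be constant. Two systems are identified if they have the same joint law, up to the order of the parts and a one-to-one relabelling of the possible values of each part.

Juxtaposition denotes merging, so $(A,B,C)$ has three parts and $(AB,C)$ has two. We write $\boldsymbol X^\gamma$ for the variables with indices in $\gamma$, and $\boldsymbol X_{-j}$ for all variables except $X_j$. In $(A,B,\boldsymbol R)$, the symbol $\boldsymbol R$ stands for the remaining parts, and $R$ for those parts merged into one variable. Logarithms are in base 2.

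The O-information is

$$\Omega(\boldsymbol X)=(n-2)H(\boldsymbol X)+\sum_{j=1}^n\big[H(X_j)-H(\boldsymbol X_{-j})\big]. \tag{1}$$

It vanishes for $n\le2$. The effect of merging two parts is [3]

$$\Omega(A,B,\boldsymbol R)-\Omega(AB,\boldsymbol R)=I(A;B)-I(A;B|R)=I(A;B;R), \tag{2}$$

where the interaction information $I(A;B;R)$ is symmetric in its three arguments.

Let $\imath(V)=-\log p(V)$ and $\imath(V|Y)=-\log p(V|Y)$. Replacing each $H$ in Eq. (1) by $\imath$ gives the *pointwise O-information* $\omega(\boldsymbol X)$ [12]. This is a random variable with mean $\Omega(\boldsymbol X)$, and it satisfies the pointwise version of Eq. (2).

### B. Chains and colliders

**Definition 1.** A triple of variables is a *chain* if two of them are conditionally independent given the third. It is a *collider* if two of them are independent. It is *neutral* if it is both a chain and a collider.

In a chain, the third variable accounts for all the dependence between the other two. In a collider, two variables share nothing until the third is revealed. These are the familiar prototypes of redundancy and synergy in the study of neural codes [13].

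A triple is neutral exactly when *one and the same* pair is both independent and conditionally independent. Indeed, suppose that $A$ and $B$ are independent given $C$. If the independent pair is a different one, say $A$ and $C$, then $A$ is independent of $BC$ and hence of $B$. We will often use the following sufficient condition:

> (N) If two variables are independent, and one of these two is a function of the third, then the triple is neutral.

**Example 1.** Let $K$ and $L$ be independent and uniform on $\{0,1\}^m$, with $m\geq 1$. Define

$$\Gamma_m=(K,K,K),\qquad \Gamma_{-m}=(K,L,K\oplus L),$$

and let $\Gamma_0$ be the empty system. The *copy* $\Gamma_m$ is a chain and the *xor* $\Gamma_{-m}$ is a collider. They consist of $m$ independent samples of the three-bit copy and the three-bit xor of Ref. [3], respectively. For every integer $k$, the pointwise O-information of $\Gamma_k$ is constant and equal to $k$.

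## III. Characterising the O-information

### A. Axioms and uniqueness

Let $F$ assign a real number to every system. We consider three requirements.

**(A1) Local noise is irrelevant.** If $S$ and $R$ are independent given $A$, then $F(AS,\boldsymbol R)=F(A,\boldsymbol R)$.

**(A2) Grouping.** $F$ vanishes on systems with at most two parts. Moreover, the effect of merging two parts does not depend on how the others are grouped: for non-empty $\boldsymbol R$,

$$F(A,B,\boldsymbol R)-F(AB,\boldsymbol R)=F(A,B,R)-F(AB,R).$$

**(A3) Signs.** On systems with three parts, $F\ge0$ for chains and $F\le0$ for colliders.

**Theorem 1.** *A real function $F$ on systems of finite-valued variables satisfies (A1), (A2) and (A3) if and only if $F=a\,\Omega$ for a constant $a\ge0$.*

*Proof.* See Appendix A. ∎

Axiom (A3) prescribes only a sign, only for three variables, and only for laws with an exact independence. The theorem shows that, given the other two axioms, this decides whether any system of any size is dominated by redundancy or by synergy. Setting $F(\Gamma_1)=1$ fixes the numerical value as well.

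### B. The role of each axiom

None of the axioms can be dropped:

- $H(\boldsymbol X)\,\Omega(\boldsymbol X)$ satisfies (A2) and (A3).
- $\Omega(\boldsymbol X)^3$ satisfies (A1) and (A3).
- Each of $\pm\max\{n-2,0\}$ satisfies (A1), (A2) and one half of (A3).

The grouping rule is much less restrictive than the one used to characterise entropy. Let $\varphi(A,B)=-\varphi(B,A)$ be any antisymmetric function of the law of a pair that ignores relabellings and local noise in each argument. Then $\sum_j\varphi(X_j,\boldsymbol X_{-j})$ satisfies (A1) and (A2). Such a $\varphi$ arises, for instance, by antisymmetrising the mean Rényi divergence between the posterior and the prior of $A$. The main task in the proof is to show that the signs exclude all of these terms.

## IV. Understanding the O-information as a conversion rate

This section shows what the magnitude of $\Omega$ counts.

### A. Conversions

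**Definition 2.** A *free step* is one of the following operations, or its inverse:

1. adding a part that is independent of the whole system;
2. merging $(A,B,\boldsymbol R)$ into $(AB,\boldsymbol R)$, when $(A,B,R)$ is neutral.

We write $\boldsymbol X\sim\boldsymbol Y$ if the two systems are joined by finitely many free steps.

Free steps are defined by independence statements alone. If $\boldsymbol R$ is empty then $R$ is constant and the triple is neutral. Hence every system with at most two parts is equivalent to the empty one.

Exact independence is fragile, so we also allow corrections and charge for them.

**Definition 3.** An *edit* replaces one part $A$ by any finite-valued variable $A'$ defined jointly with the system. Its *size* is $H(A|A')+H(A'|A)$, and its *price* is its size multiplied by the current number of parts. A *conversion* is a finite sequence of free steps and edits. The infimum of the total price of conversions from $\boldsymbol X$ to $\boldsymbol Y$ is denoted by $d(\boldsymbol X,\boldsymbol Y)$.

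The number of parts enters the price because one added bit, such as a global parity, can involve all of them. Every conversion can be run backwards at the same price.

Let $\boldsymbol X\sqcup\boldsymbol Y$ be the system formed by the parts of two independent systems. A conversion remains valid, with edits of the same sizes, when an independent system is placed beside it. If $\boldsymbol X$ and $\boldsymbol Y$ both have $n$ parts, then

$$\boldsymbol X\sqcup\boldsymbol Y\sim(X_1Y_1,\dots,X_nY_n), \tag{3}$$

because $X_j$ and $Y_j$ are independent both with and without conditioning on the other variables.

### B. Copies and xors cancel

Our first result shows that a copy can be spent to duplicate a uniform variable.

**Lemma 1.** *Let $M$ be uniform on $\{0,1\}^m$, and suppose that it is a function of $P$ and also a function of $R$. Then $(P,\boldsymbol R)\sqcup\Gamma_m\sim(M,P,\boldsymbol R)$.*

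*Proof.* The case $m=0$ is trivial. Otherwise, leaving $\boldsymbol R$ implicit, consider

$$(P,K,K,K)\to(PK,K,K)\to(P,M\oplus K,K,K)\to(P,MK,K)\to(P,M,K,K).$$

The pairs being merged or split are $(P,K)$, $(P,M\oplus K)$, $(M\oplus K,K)$ and $(M,K)$. Each pair is independent, and its second member is a function of the remaining parts, which always include $\boldsymbol R$ and one $K$. All four steps are therefore free by (N). The last two parts $K,K$ are jointly independent of the others, so they can be merged and removed. ∎

**Lemma 2.** *For all integers $k$ and $l$, $\ \Gamma_k\sqcup\Gamma_l\sim\Gamma_{k+l}$.*

*Proof.* For equal signs this is Eq. (3), so it suffices to show that $\Gamma_{-m}\sqcup\Gamma_m\sim\Gamma_0$. Lemma 1 and two uses of (N) give

$$(K,L,K\oplus L)\sqcup\Gamma_m\sim(K,K,L,K\oplus L)\sim(K,KL,K\oplus L)\sim(KL,K\oplus L).$$

The last system has two parts. ∎

Thus a copy and an xor of equal size can be created together from nothing, and removed together, at no price.

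### C. Converting an arbitrary system

The corrections that a system needs are controlled by the fluctuations of its information content. Define

$$\delta(\boldsymbol X)=\max_\gamma\,\mathbb E\big|\imath(\boldsymbol X^\gamma)-H(\boldsymbol X^\gamma)\big|+\log\big(2+H(\boldsymbol X)\big).$$

**Theorem 2.** *There is an absolute constant $\kappa$ for which the following statements hold for systems of finite-valued variables.*

*(a) Every system $\boldsymbol X$ with $n\ge3$ parts can be converted into $\Gamma_{\lfloor\Omega(\boldsymbol X)\rfloor}$ at a price of at most $\kappa n^2\delta(\boldsymbol X)$. The conversion has at most $\kappa n$ steps and never uses more than $n+\kappa$ parts.*

*(b) For all systems $\boldsymbol X,\boldsymbol Y$ and every integer $k$,*

$$d(\boldsymbol X,\boldsymbol Y)\ge|\Omega(\boldsymbol X)-\Omega(\boldsymbol Y)|,\qquad d(\boldsymbol X,\Gamma_k)\ge\tfrac12\,\mathbb E|\omega(\boldsymbol X)-k|.$$

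*Proof.* See Appendix B. ∎

Let $\boldsymbol X^{\otimes N}$ consist of $N$ independent samples of $\boldsymbol X$, with the samples of $X_j$ forming its $j$-th part.

**Corollary 1.** *Fix two systems $\boldsymbol X$ and $\boldsymbol Y$, and let $N\to\infty$.*

1. *$d\big(\boldsymbol X^{\otimes N},\Gamma_{\lfloor N\Omega(\boldsymbol X)\rfloor}\big)=O(\sqrt N)$. If $\omega(\boldsymbol X)$ is not constant, this distance is of exact order $\sqrt N$.*
2. *$d(\boldsymbol X^{\otimes N},\Gamma_{k_N})=o(N)$ if and only if $k_N/N\to\Omega(\boldsymbol X)$.*
3. *$d(\boldsymbol X^{\otimes N},\boldsymbol Y^{\otimes N})=o(N)$ if and only if $\Omega(\boldsymbol X)=\Omega(\boldsymbol Y)$.*

*Proof.* The information contents of $\boldsymbol X^{\otimes N}$ are sums of $N$ bounded i.i.d. terms, so $\delta(\boldsymbol X^{\otimes N})=O(\sqrt N)$. The variable $\omega(\boldsymbol X^{\otimes N})$ is such a sum too, and the central limit theorem with Theorem 2(b) gives the lower bound in the first statement.

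By Lemma 2, one can pass from $\Gamma_k$ to $\Gamma_l$ by splitting off $\Gamma_{k-l}$, editing its three parts into constants and removing them. Hence

$$d(\Gamma_k,\Gamma_l)\le18\,|k-l|. \tag{4}$$

The other two statements now follow from the triangle inequality and Theorem 2(b). ∎

The O-information is therefore a complete invariant for conversions of sublinear price, even between systems with different alphabets and different numbers of parts. A system with $\Omega=-0.3$ yields $0.3$ xors per sample with nothing left over, and can be rebuilt from them.

Independence of the samples is not essential. For $N$ consecutive samples of a stationary ergodic process with finite alphabets, the Shannon–McMillan theorem [14] gives $\delta=o(N)$. The second statement then holds with the O-information rate [15] in place of $\Omega$.

### D. A second uniqueness theorem

Theorem 2 leads to a characterisation that does not use the grouping rule.

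**Corollary 2.** *Let $F$ be a real function on systems such that:*

1. *free steps leave $F$ unchanged;*
2. *$F(\boldsymbol X\sqcup\boldsymbol Y)=F(\boldsymbol X)+F(\boldsymbol Y)$;*
3. *for each $n$ there is a constant $c_n$, independent of the alphabets, such that an edit of size $s$ in a system of $n$ parts changes $F$ by at most $c_n(1+s)$.*

*Then $F=F(\Gamma_1)\,\Omega$.*

*Proof.* Both sides vanish for $n\le2$. Eq. (3) gives $F(\boldsymbol X^{\otimes N})=NF(\boldsymbol X)$, and Lemma 2 gives $F(\Gamma_k)=kF(\Gamma_1)$. The conversion of $\boldsymbol X^{\otimes N}$ in Theorem 2(a) has boundedly many steps and parts, so

$$\big|NF(\boldsymbol X)-\lfloor N\Omega(\boldsymbol X)\rfloor F(\Gamma_1)\big|=O(\sqrt N).$$

Dividing by $N$ proves the claim. ∎

Ordinary continuity cannot replace the third condition, since the variance of $\omega(\boldsymbol X)$ is continuous and satisfies the first two.

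As $\Omega$ takes both signs, a non-negative function that satisfies the three conditions vanishes identically. Under these conditions, redundancy and synergy cannot be measured separately. Only their difference is defined.

## V. Relationship with other characterisations

### A. Axioms for information measures

Rosas, Gutknecht, Mediano and Gastpar [9] study symmetric measures of dependence that are linear in the entropies of subsets. Among them, those with a linear number of terms form a plane, and $\Omega$ spans the line that changes sign under their entropic conjugation. Theorem 1 ranges over all real functions of the joint law, and obtains both the entropy and the linearity as conclusions. Ref. [16] gives a different interpretation of $\Omega$, by relating it to the redundancy–synergy index.

Axiom (A1) is a partwise form of Chentsov's invariance under sufficient statistics [17]. Fullwood [18] has characterised the mutual information of two variables with axioms modelled on those of Faddeev. The closest predecessor of Theorem 1 is the theorem of Aczél, Forte and Ng [19], which also uses inequalities in place of regularity assumptions. We use their theorem to identify $F$ on triples of the form $(A,A,A)$.

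### B. Reversible conversions

The passage from Theorem 2 to Corollary 2 follows a pattern from entanglement theory. There, reversible conversion into a standard unit [20] implies the uniqueness of an additive and asymptotically continuous measure [21]. The size of an edit is the Rokhlin distance, and equivalence up to a sublinear distance of this kind has been studied by Matveev and Portegies [22].

The proof of Theorem 2 uses three classical devices: the one-time pad, Slepian–Wolf binning [23] and randomness extraction by hashing [24]. As in state merging [25], the parts that are not being merged serve as a passive reference. Our conversions, however, change the division into parts, and an edit may depend on the whole system. They are not protocols between a fixed set of distant parties.

## VI. Case study: linear codes

For linear systems no corrections are needed. Call a system *binary linear* if its parts are linear maps of one uniform random vector over $\mathbb F_2$.

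**Corollary 3.** *Every binary linear system satisfies $\boldsymbol X\sim\Gamma_{\Omega(\boldsymbol X)}$.*

*Proof.* See Appendix C. ∎

**Example 2.** Let the parts be the coordinates of a uniform codeword of a binary linear code of length $n$ and dimension $k$, with minimum distance at least two and no constant coordinate. Eq. (1) gives $\Omega=n-2k$. The $[7,4]$ Hamming code is therefore equivalent to a single three-bit xor, and its dual to a single three-bit copy. The extended $[8,4]$ Hamming code is equivalent to the empty system.

**Example 3.** The dyadic distribution of James and Crutchfield [26] consists of three bits, each shared by one pair of parts. Their triadic distribution superposes a copy and an xor. These distributions differ in structure but have the same entropies. Both are binary linear with $\Omega=0$, so free steps alone turn one into the other.

## VII. Conclusion

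For finite-valued variables, we showed that the O-information is determined up to scale by insensitivity to local noise, a grouping rule, and its signs on chains and colliders. Any other measure of the balance between redundancy and synergy has to give up one of these properties. We also showed that $\Omega$ is the rate at which independent samples of a system can be exchanged for copies or xors, using free steps and a vanishing rate of corrections.

We have not treated continuous variables. It also remains open to classify arbitrary systems under free steps alone, for which the whole distribution of $\omega$ is an invariant.

## Appendix A: Proof of Theorem 1

Eq. (2) shows that $\Omega$ satisfies (A2) and (A3). For (A1), appending the noise $S$ to $A$ raises every entropy in Eq. (1) that involves $A$ by $H(S|A)$. The coefficients of these entropies add up to $(n-2)+1-(n-1)=0$.

For the converse we use the following result.

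**Theorem** (Aczél, Forte and Ng [19]). *Let $c(A)$ be a real function of the multiset of non-zero probabilities of a finite-valued variable $A$. Suppose that $c(AB)\le c(A)+c(B)$ always holds, with equality when $A$ and $B$ are independent. Then $c(A)=aH(A)+b\log|A|$ for constants $a$ and $b$, where $|A|$ is the size of the support.*

Let $F$ satisfy the axioms, and let $f$ be its restriction to triples. Axiom (A2) says that

$$F(A,B,\boldsymbol R)=F(AB,\boldsymbol R)+f(A,B,R).$$

By Eq. (2) and induction, it suffices to prove that $f(A,B,C)=aI(A;B;C)$. For four parts, the rule shows that

$$[A,B\,|\,C,D]:=f(A,B,CD)+f(AB,C,D)$$

equals $F(A,B,C,D)$, and is therefore symmetric in all four arguments. Put

$$c(A)=f(A,A,A),\qquad u(A,B)=f(A,A,B),\qquad w(A,B)=f(A,B,AB).$$

### 1. Consequences of grouping

If $A$ is a function of $T$, then $f(A,A,T)=c(A)$ by (A1). The identity $[A,A|T,T]=[A,T|A,T]$ then gives

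$$f(A,T,T)=c(A). \tag{5}$$

For $T=AB$, the identities $[A,B|T,T]=[A,T|B,T]$ and $[A,A|B,B]=[A,B|A,B]$ give

$$w(A,B)=c(A)+c(B)-c(AB),\qquad u(A,B)+u(B,A)=2w(A,B). \tag{6}$$

Now let $V$ be a function of $A$. By (A1) and Eq. (5), $f(V,A,AB)=f(V,A,A)=c(V)$. Hence $[V,A|A,B]=[A,A|V,B]$ becomes

$$f(V,A,B)=c(V)+u(A,B)-u(A,VB). \tag{7}$$

By (A1), $u$ ignores local noise in its second argument. It also does so in the first. To see this, let $A=VS$ with $S$ and $B$ independent given $V$. Then (A1) gives $f(V,A,B)=u(V,B)$ and $u(A,VB)=f(A,A,V)=c(V)$, so Eq. (7) reads $u(V,B)=u(A,B)$. By Eq. (6), $w$ also ignores local noise in each argument.

### 2. The appearance of entropy

The triple $(A,B,AB)$ is always a chain, and it is a collider if $A$ and $B$ are independent. By (A3) and Eq. (6), $c$ satisfies the hypotheses of Aczél, Forte and Ng. Therefore

$$w(A,B)=aI(A;B)+b\log\frac{|A||B|}{|AB|}.$$

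Let $(A,B)$ be uniform on $\{00,01,11\}$. Splitting the value $A=0$ in two with a fair coin is local noise, and changes the fraction from $4/3$ to $6/5$. Hence $b=0$. Also $a\ge0$, because $w\ge0$.

Define $\varphi(A,B)=u(A,B)-aI(A;B)$. This function ignores local noise in each argument, and it is antisymmetric by Eq. (6). As $(A,A,B)$ is a chain, $u\ge0$. Together with antisymmetry, this gives

$$|\varphi(A,B)|\le aI(A;B). \tag{8}$$

When $V$ is a function of $A$, Eq. (7) now takes the form

$$f(V,A,B)=aI(V;B)+\varphi(A,B)-\varphi(A,VB). \tag{9}$$

For a general triple, $[A,A|B,C]=[A,B|A,C]$ gives

$$f(A,B,C)=f(A,AC,B)+f(A,AB,C)-u(A,BC).$$

Apply Eq. (9) to the first two terms on the right. The contributions $\varphi(AC,AB)$ and $\varphi(AB,AC)$ cancel, leaving

$$f(A,B,C)=aI(A;B;C)+\varphi(AB,C)+\varphi(AC,B)+\varphi(BC,A). \tag{10}$$

It remains to prove that $\varphi=0$.

### 3. The remainder is affine

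Suppose that $A$ and $B$ are independent, and also independent given $C$. Then $f(A,B,C)=0$ by (A3), and $I(A;B;C)=0$. Removing local noise gives $\varphi(AC,B)=\varphi(C,B)$ and $\varphi(BC,A)=\varphi(C,A)$. So Eq. (10) yields

$$\varphi(AB,C)=\varphi(A,C)+\varphi(B,C). \tag{11}$$

Since $\varphi(V,BV)=\varphi(V,V)=0$, a special case is

$$\varphi(AV,BV)=\varphi(A,BV)\quad\text{whenever $V$ and $A$ are independent.} \tag{12}$$

We claim that, for arbitrary $A$, $B$ and $V$,

$$\varphi(AV,BV)=\sum_v p(v)\,\varphi(P_v), \tag{13}$$

where $P_v$ is the law of $(A,B)$ given $V=v$.

For a pair $(A,B)$ with law $P$, let $g_P(t)=\varphi(A,B_t)$. Here $B_t$ equals $B$ with probability $t$ and an erasure symbol otherwise, the choice being independent of the pair.

Take independent variables $A_v$, one for each value $v$, distributed as the first marginals of the $P_v$. Let $\tilde A$ collect them. Draw $V$ independently, draw $B'$ from $A_V$ through the channel of $P_V$, and put $C=B'V$. Then $(A_V,B',V)$ has the law of $(A,B,V)$, and $\tilde AV$ is $A_VV$ with local noise. By Eq. (12),

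$$\varphi(AV,BV)=\varphi(\tilde AV,C)=\varphi(\tilde A,C).$$

The $A_v$ are mutually independent both with and without conditioning on $C$, so Eq. (11) applies repeatedly. Given $V\ne v$, the variable $C$ is independent of $A_v$, so $\varphi(A_v,C)=g_{P_v}(p(v))$. Thus

$$\varphi(AV,BV)=\sum_v g_{P_v}\big(p(v)\big). \tag{14}$$

Now take a pair with law $P$, and an independent $V$ with probabilities $t$, $t'$ and $1-t-t'$. Erase $B$ when $V$ takes its third value. By Eq. (12) and the removal of local noise, the left side of Eq. (14) is $g_P(t+t')$. The right side is $g_P(t)+g_P(t')$, as the third term vanishes by Eq. (8).

So $g_P$ is additive on $[0,1]$, and it is bounded by Eq. (8). It follows that $g_P(t)=t\,\varphi(P)$, which proves Eq. (13).

### 4. The remainder vanishes

First let $A$ be uniform on $\mathbb Z_r$. Any variable $B$ consists of the posterior $q_B=p(A=\cdot\,|B)$ and local noise. Hence $\varphi(A,B)$ depends only on the law $\mu$ of $q_B$, and we write it as $\varphi(\mu)$. The possible $\mu$ are the finitely supported laws on the simplex whose mean is the uniform vector.

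A mixture of such laws is realised by choosing the channel with a variable $V$ independent of $A$, and revealing $V$ along with the output. By Eqs. (12) and (13), $\varphi(\mu)$ is therefore affine in $\mu$. It is also invariant under permutations of $\mathbb Z_r$. Consequently it depends only on the average of $\mu$ over all permutations.

For a probability vector $q$, let $\nu_q$ be the law of a uniformly random cyclic shift of $q$. The laws $\mu$ and $\sum_q\mu(q)\nu_q$ have the same average over permutations, so

$$\varphi(\mu)=\sum_q\mu(q)\,\varphi(\nu_q).$$

But $\nu_q$ is the posterior law of the pair with joint probabilities $q(x+y)/r$, for $x,y\in\mathbb Z_r$. This pair has the same law when its members are exchanged, so antisymmetry gives $\varphi(\nu_q)=0$.

Thus $\varphi(A,B)=0$ whenever $A$ is uniform. The same holds whenever $A$ has rational probabilities, since local noise can then make it uniform.

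Finally, fix the channel from $A$ to $B$ and vary the law $p_A$. Any finite convex decomposition of $p_A$ is realised by a variable $V$ that is independent of $B$ given $A$. The triple $(V,AV,B)$ is a chain, so (A3) and Eqs. (9) and (13) give

$$\varphi(A,B)+aH(B)\ \ge\ \sum_v p(v)\big[\varphi(P_v)+aH(B|V=v)\big].$$

The left side is thus a finite concave function of $p_A$, and so is continuous in the interior of the simplex. Hence $\varphi(A,B)$ is continuous there as well. It vanishes at the rational points, and therefore throughout the interior.

Every law is interior to the simplex on its own support, so $\varphi=0$. Eq. (10) completes the proof. ∎

## Appendix B: Proof of Theorem 2

All implied constants in this appendix are absolute. For $\eta\ge1$, call a conversion *$\eta$-short* if it has $O(1)$ steps and its edits have total size $O(\eta)$.

### 1. Extracting exactly uniform bits

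The next lemma combines the usual hashing argument [24] with a coupling that makes the independence exact.

**Lemma 3.** *For any finite-valued $V,Y$ and integer $m\ge1$, there is a variable $M$, uniform on $\{0,1\}^m$ and independent of $Y$, such that*

$$H(M|V)\le2\,\mathbb E\big(m-\imath(V|Y)\big)_++4\log m+4.$$

*Proof.* Let $h$ be a uniformly random map from the values of $V$ to $\{0,1\}^m$, and let $h_j$ denote its first $j$ bits. Define

$$t_j=\sum_y p(y)\,\frac12\sum_{z\in\{0,1\}^j}\Big|\sum_v p(v|y)\big(\mathbf 1[h_j(v)=z]-2^{-j}\big)\Big|.$$

This is the total variation distance of $h_j(V)$ from uniform, given $Y$ and averaged over $Y$.

Put $s=2\log m$. The values $v$ with $p(v|y)>2^{-j-s}$ contribute at most their total mass. For each $y$ and $z$, the sum over the other values has mean zero and variance at most $2^{-2j-s}$. Therefore

$$\mathbb E_h\,t_j\le\Pr\big[\imath(V|Y)<j+s\big]+\frac1{2m}.$$

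Summing over $j$, we can fix a map $h$ for which

$$\sum_{j=1}^m t_j\le\mathbb E\big(m-\imath(V|Y)\big)_++s+\tfrac32.$$

For each $y$, couple the conditional law of $h(V)$ with the uniform law as follows. Match as much mass as possible between equal strings. Then match as much of the remainder as possible between strings with a common prefix of length $m-1$, and continue down to length zero. After the stage for length $j$, the mass matched within each prefix class of that length is the smaller of its two masses. The coupling is thus optimal for all prefix lengths at once.

Let $M$ be the uniform string so obtained. It is uniform for every $y$, and hence independent of $Y$. Let $J$ be the number of lengths at which the prefixes of $M$ and $h(V)$ differ, so that $\mathbb EJ=\sum_jt_j$. The string $M$ is determined by $V$, $J$ and its own last $J$ bits. Comparison with the probabilities $2^{-(j+1)}$, $j\geq 0$, gives $H(J)\le\mathbb EJ+1$. Hence $H(M|V)\le2\mathbb EJ+1$. ∎

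For $m=0$ we take $M$ constant. Within a larger system, $M$ is drawn from $(V,Y)$ with fresh randomness.

### 2. Absorbing a uniform part

**Lemma 4.** *Consider a system $(M,P,\boldsymbol R)$ with $M$ uniform on $\{0,1\}^m$, and let $\eta\geq 1$. There is an $\eta$-short conversion of it into*

- *(a) $(MP,\boldsymbol R)$, if $M$ is independent of $R$ and $H(M|P)\le\eta$;*
- *(b) $(MP,\boldsymbol R)$, if $M$ is independent of $P$ and $H(M|R)\le\eta$;*
- *(c) $(MP,\boldsymbol R)\sqcup\Gamma_m$, if $H(M|P)\le\eta$ and $H(M|R)\le\eta$.*

*Proof.* In cases (a) and (c), edit $P$ into $MP$. This edit has size at most $\eta$.

In cases (b) and (c), let $S$ be the rank of $M$ when its values are listed by decreasing probability given $R$, with ties broken in a fixed way. Then $M$ is a function of $RS$. Since $p(M|R)\le1/S$, we have $\mathbb E\log S\le\eta$. Comparison with the probabilities $6/(\pi^2j^2)$ gives $H(S)\le2\eta+1$. Add a constant part and edit it into $S$.

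In cases (a) and (b), the desired merge is now free by (N). In case (c), apply Lemma 1 backwards. Finally, if $S$ was added, edit it into a constant and remove it. ∎

### 3. Absorbing a part that is known elsewhere

**Lemma 5.** *Consider a system $(V,P,\boldsymbol R)$ in which $V$ is a function of one of the variables $P$ and $R$, and let $Y$ be the other one. Suppose that*

$$\mathbb E|\imath(V)-H(V)|,\qquad \mathbb E|\imath(V|Y)-H(V|Y)|,\qquad \log(2+H(V))$$

*are all at most $\eta$. Then there is an $\eta$-short conversion of the system into $(VP,\boldsymbol R)\sqcup\Gamma_{\lfloor I(V;Y)\rfloor}$.*

*Proof.* Put $m_1=\lfloor H(V|Y)\rfloor$ and $m_2=\lfloor I(V;Y)\rfloor$. Lemma 3 gives a uniform string $M_1$ of $m_1$ bits, independent of $Y$, with $H(M_1|V)=O(\eta)$.

As $M_1$ is uniform, $\imath(V|M_1)\ge\imath(V)-m_1$. Since $m_1+m_2\le H(V)$, it follows that $\mathbb E(m_2-\imath(V|M_1))_+\le\eta$. Applying Lemma 3 to $(V,M_1)$ gives a uniform string $M_2$ of $m_2$ bits, independent of $M_1$, with $H(M_2|V)=O(\eta)$. The chain rule now yields

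$$\begin{aligned}
H(V|M_1M_2)&=H(V)+H(M_1M_2|V)-m_1-m_2=O(\eta),\\
H(V|M_1Y)&=H(V|Y)+H(M_1|VY)-m_1=O(\eta),\\
H(M_2|M_1Y)&\le H(V|M_1Y)+H(M_2|V)=O(\eta).
\end{aligned}$$

Edit $V$ into $M_1M_2$. Split this part into $M_1$ and $M_2$ by running Lemma 4(b) backwards. This is allowed because the strings are independent and $H(M_2|PR)\le H(M_2|V)$.

If $V$ is a function of $P$ and $Y=R$, absorb $M_2$ into $P$ by Lemma 4(c), the remaining parts being $(M_1,\boldsymbol R)$. Then absorb $M_1$ by Lemma 4(a).

If $V$ is a function of $R$ and $Y=P$, absorb $M_1$ into $P$ by Lemma 4(b). Then absorb $M_2$ into $M_1P$ by Lemma 4(c).

In both cases the result is $(M_1M_2P,\boldsymbol R)\sqcup\Gamma_{m_2}$. A last edit, of size $O(\eta)$, replaces $M_1M_2P$ by $VP$. ∎

### 4. Proof of part (a)

Let $(A,B,\boldsymbol R)$ be obtained from $\boldsymbol X$ by merging some parts, and set $\eta=2\delta(\boldsymbol X)$. Apply Lemma 5 three times, with $V=A$ and with $P$ equal to $A$, $B$ and $AB$ in turn. Its hypotheses hold because $V$, $Y$ and $VY$ are subcollections of $\boldsymbol X$, and $\imath(V|Y)=\imath(VY)-\imath(Y)$. We obtain the $\eta$-short conversions

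$$\begin{aligned}
(A,A,B,\boldsymbol R)&\to(A,B,\boldsymbol R)\sqcup\Gamma_{k_1}, & k_1&=\lfloor I(A;BR)\rfloor,\\
(A,A,B,\boldsymbol R)&\to(A,AB,\boldsymbol R)\sqcup\Gamma_{k_2}, & k_2&=\lfloor I(A;B)\rfloor,\\
(A,AB,\boldsymbol R)&\to(AB,\boldsymbol R)\sqcup\Gamma_{k_3}, & k_3&=\lfloor I(A;R)\rfloor.
\end{aligned}$$

Starting from $(A,B,\boldsymbol R)$, create $\Gamma_{k_1}\sqcup\Gamma_{-k_1}$ by Lemma 2. Run the first conversion backwards and the other two forwards. Collecting the copies and xors with Lemma 2 gives an $\eta$-short conversion

$$(A,B,\boldsymbol R)\to(AB,\boldsymbol R)\sqcup\Gamma_{k_2+k_3-k_1},$$

where $k_2+k_3-k_1$ is within 2 of $I(A;B;R)$.

Repeat this $n-2$ times, keeping all the copies and xors collected in a single $\Gamma_k$. The two remaining parts can be removed freely. By Eq. (2), the final index satisfies $|k-\Omega(\boldsymbol X)|\le2n$. The construction behind Eq. (4) adjusts it to $\lfloor\Omega(\boldsymbol X)\rfloor$ in $O(1)$ steps, at a price of $O(n)$.

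Altogether there are $O(n)$ steps and at most $n+O(1)$ parts at any time. The edits have total size $O(n\,\delta(\boldsymbol X))$, which gives the stated price. ∎

### 5. Proof of part (b)

Free steps preserve the law of $\omega$. For an independent part this follows from the definition. For a neutral triple, one pair has zero pointwise mutual information both with and without conditioning, so the pointwise version of Eq. (2) vanishes.

An edit from $A$ to $A'$ can be divided into $A\to AA'$ and $AA'\to A'$, whose sizes add up to its own. The second is the reverse of an edit of the first type, so it suffices to consider the first. For $n=1$ we have $\omega=0$. For $n\ge2$ and $A=X_1$, the change in $\omega$ is

$$\Big[(n-2)\,\imath(A'|\boldsymbol X)+\imath(A'|A)\Big]-\Big[\sum_{j=2}^n\imath(A'|\boldsymbol X_{-j})\Big].$$

Both brackets are non-negative, and each has mean at most $(n-1)H(A'|A)$. An edit therefore changes $\Omega$ by at most its price, and $\mathbb E|\omega-k|$ by at most twice its price. Summing along a conversion, and using $\omega(\Gamma_k)=k$, proves both inequalities. ∎

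## Appendix C: Proof of Corollary 3

The claim is trivial for $n\le2$. Otherwise, follow the proof of Theorem 2(a), identifying each variable with the space of linear forms that it determines.

In Lemma 5, let $M_2$ be a basis of $V\cap Y$, and let $M_1$ complete it to a basis of $V$. These strings have exactly $I(V;Y)$ and $H(V|Y)$ bits, and $M_1M_2$ is a uniform relabelling of $V$. Moreover, $M_1$ is independent of $Y$, and $M_2$ is a function of $Y$.

All the conditional entropies that were bounded by $O(\eta)$ now vanish, and the rank $S$ in Lemma 4 is constant. Every edit therefore has size zero and is a relabelling. As all the mutual informations are integers, the final index is exactly $\Omega(\boldsymbol X)$. ∎

## References

[1] W. J. McGill, "Multivariate information transmission," *Psychometrika* 19, 97 (1954).

[2] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515.

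[3] F. E. Rosas, P. A. M. Mediano, M. Gastpar and H. J. Jensen, "Quantifying high-order interdependencies via multivariate extensions of the mutual information," *Phys. Rev. E* 100, 032305 (2019); arXiv:1902.11239.

[4] S. Watanabe, "Information theoretical analysis of multivariate correlation," *IBM J. Res. Dev.* 4, 66 (1960).

[5] T. S. Han, "Linear dependence structure of the entropy space," *Inf. Control* 29, 337 (1975).

[6] R. G. James, C. J. Ellison and J. P. Crutchfield, "Anatomy of a bit: Information in a time series observation," *Chaos* 21, 037109 (2011).

[7] T. F. Varley, M. Pope, J. Faskowitz and O. Sporns, "Multivariate information theory uncovers synergistic subsystems of the human cerebral cortex," *Commun. Biol.* 6, 451 (2023).

[8] E. Caprioglio, P. A. M. Mediano and L. Berthouze, "Synergistic motifs in Gaussian systems," arXiv:2505.24686.

[9] F. E. Rosas, A. Gutknecht, P. A. M. Mediano and M. Gastpar, "Characterising high-order interdependence via entropic conjugation," arXiv:2410.10485.

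[10] "Interaction-order decomposition as a unifying framework for multivariate information measures," arXiv:2612.30410.

[11] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.* 27, 379 (1948).

[12] T. Scagliarini, D. Marinazzo, Y. Guo, S. Stramaglia and F. E. Rosas, "Quantifying high-order interdependencies on individual patterns via the local O-information," *Phys. Rev. Research* 4, 013184 (2022).

[13] E. Schneidman, W. Bialek and M. J. Berry, "Synergy, redundancy, and independence in population codes," *J. Neurosci.* 23, 11539 (2003).

[14] B. McMillan, "The basic theorems of information theory," *Ann. Math. Stat.* 24, 196 (1953).

[15] L. Faes et al., "A new framework for the time- and frequency-domain assessment of high-order interactions in networks of random processes," *IEEE Trans. Signal Process.* 70, 5766 (2022).

[16] F. E. Rosas, P. A. M. Mediano and M. Gastpar, "Characterising directed and undirected metrics of high-order interdependence," arXiv:2404.07140.

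[17] N. N. Chentsov, *Statistical Decision Rules and Optimal Inference* (American Mathematical Society, 1982).

[18] J. Fullwood, "An axiomatic characterization of mutual information," arXiv:2108.12647.

[19] J. Aczél, B. Forte and C. T. Ng, "Why the Shannon and Hartley entropies are 'natural'," *Adv. Appl. Probab.* 6, 131 (1974).

[20] C. H. Bennett, H. J. Bernstein, S. Popescu and B. Schumacher, "Concentrating partial entanglement by local operations," *Phys. Rev. A* 53, 2046 (1996).

[21] M. J. Donald, M. Horodecki and O. Rudolph, "The uniqueness theorem for entanglement measures," *J. Math. Phys.* 43, 4252 (2002).

[22] R. Matveev and J. W. Portegies, "Asymptotic dependency structure of multiple signals," *Inf. Geom.* 1, 237 (2018).

[23] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory* 19, 471 (1973).

[24] R. Impagliazzo, L. A. Levin and M. Luby, "Pseudo-random generation from one-way functions," *Proc. 21st ACM STOC*, 12 (1989).

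[25] M. Horodecki, J. Oppenheim and A. Winter, "Partial quantum information," *Nature* 436, 673 (2005).

[26] R. G. James and J. P. Crutchfield, "Multivariate dependence beyond Shannon information," *Entropy* 19, 531 (2017).
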